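# Nearly Tight Bounds for Diamond-Norm Learning of Dense Fermionic Lindbladians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Möbus, Stilck França and Rouzé learn a parity-covariant, $k$-mode-local Lindbladian on $m$ modes, of weighted strength at most $\bar\alpha$, to diamond-norm error $\varepsilon$ from $\widetilde{\mathcal O}(\bar\alpha^2m^{2k+\lfloor k/2\rfloor}\varepsilon^{-2})$ samples. We determine how far this can be improved when each sample is one uninterrupted evolution and no quantum memory is kept between samples. For fixed $k\ge3$, large $m$ and $\varepsilon\le\bar\alpha\sqrt m$, the optimal sample count is
$$\frac{\bar\alpha^2m^{k+2}}{\varepsilon^2}\,\min\Big\{m^{\lfloor k/2\rfloor},\ \frac{\bar\alpha^2m^2}{\varepsilon^2}\Big\}$$
up to polylogarithmic factors. Dividing by $\bar\alpha m$ gives the optimal total evolution time, also for $k=2$. At fixed accuracy and $k\ge4$, the exponent of $m$ falls from $2k+\lfloor k/2\rfloor$ to $k+4$. The lower bound allows adaptivity, arbitrary ancillas, arbitrary evolution times and parity-violating operations. The matching protocol is nonadaptive, respects parity superselection and needs no external modes. It uses collective non-Gaussian operations and evolution times $\mathcal O(1/(\bar\alpha m))$. We do not claim that its classical fit is efficient.

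## 1 Introduction

### 1.1 Motivation and related work

A diamond-norm estimate of a Lindbladian predicts its dynamics on every input, including inputs entangled with other systems. Möbus, Stilck França and Rouzé [1] obtain such estimates for fermions under parity superselection. For finite-range models, they prove that the optimal size dependence is $m^2$ up to logarithms. For general $k$-local models, their Corollary 7.4 has size dependence $m^{2k+\lfloor k/2\rfloor}$ and uses $m$ ancillary modes. The gap between these bounds grows with $k$.

The qubit problem has a similar gap. Möbus et al. [2] use $\widetilde{\mathcal O}(\bar\alpha^2n^{2k}\varepsilon^{-2})$ samples on $n$ qubits. Their lower bound scales as $n^k$, assumes product preparations and measurements, and uses generators of unrestricted strength. Coefficient estimation is better understood [3–5]. In particular, Chen and Yu [5] show that entrywise error $\varepsilon$ costs $\widetilde\Theta(\bar\alpha^2n^2\varepsilon^{-2})$ samples for $k\ge3$. Entrywise bounds do not determine how errors accumulate in diamond norm.

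For fermionic states, anticommutation limits single-copy estimation of Majorana correlators [6], and the limit depends on the particle number [7]. Related operator inequalities appear in [8–11]. These results do not directly cover dynamics, where the learner also chooses the input and the evolution time. To our knowledge, matching diamond-norm bounds for dense $k$-local Lindbladians were not known for fermions or for qubits.

Our protocol builds on polynomial derivative estimation [12] and Clifford shadows [13], which Chen and Yu [5] combine at times inversely proportional to the system size. Reading a process matrix from a code state appears in [14]. Our lower bound uses the trace argument of Gill and Massar [15] and the sparse prior of Arias-Castro, Candès and Davenport [16]. It also uses a weighted form of the Hilbert–Schmidt estimates of Christiansen and Visconti [10, 11].

### 1.2 Dense coherent jumps

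The hard examples have jumps that superpose two Majorana monomials. For $k=4$, these are
$$2^{-1/2}(\gamma_a\gamma_b\pm i\gamma_c\gamma_d)$$
on four distinct modes. Their coherences fill a Kossakowski block of dimension $D\asymp m^2$.

The following picture explains the rate. A sample of duration $1/(\bar\alpha m)$ contains about one jump and resembles one copy of a $D$-dimensional state. Single-copy tomography to error $\eta$ costs $D^3\eta^{-2}$ copies [17]. The strength bound confines the coefficients to a one-norm ball, which suggests the alternative cost $D^2\eta^{-4}$, as in sparse estimation [18]. A longer sample contains many jumps and might be much more informative. The main step of the lower bound shows that anticommutation cancels this gain.

## 2 Main results

**Model and access.** We fix $k\ge2$ and take $m$ larger than a constant depending on $k$. The unknown generator belongs to the class $\mathfrak L_k(\bar\alpha)$ of [1], recalled in Section 3. No graph or sparsity is assumed. A sample prepares a fresh state, applies $e^{t\mathcal L}$ once, and measures. Only classical information passes between samples. Throughout,
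$$0<\varepsilon\le\bar\alpha\sqrt m,\qquad \eta:=\frac{\varepsilon}{\bar\alpha m},\qquad q:=\lfloor k/2\rfloor,\qquad N_\star:=\frac{m^k}{\eta^2}\min\{m^q,\eta^{-2}\}.\tag{1}$$
Constants $c,C>0$ depend only on $k$ and may change between occurrences. Tildes hide powers of $\log(m/\eta)$.

**Lower bounds for adaptive experiments.** By Theorem 5.4, diamond error $\varepsilon$ requires $\widetilde\Omega(N_\star)$ samples for $k\ge3$. It requires total evolution time $\widetilde\Omega(N_\star/(\bar\alpha m))$ for $k\ge2$. Inputs, reference systems, measurements and durations may be arbitrary and adaptive.

**Matching recovery without external modes.** Theorem 6.3 attains both bounds and returns a valid generator. Its preparations and measurements are even and nonadaptive, but go beyond the pair operations of [1].

**Consequences.** For $k\ge3$, the least exponent $a$ in a sample bound $\widetilde{\mathcal O}(\bar\alpha^2m^a\varepsilon^{-2})$ valid throughout (1) is $a=k+\lfloor k/2\rfloor+2$. At $\varepsilon=\bar\alpha$, the sample counts compare as follows, up to logarithms.

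| Locality | Upper bound in [1] | Optimal count |
|---|---|---|
| $k=3$ | $m^7$ | $m^6$ |
| $k=4$ | $m^{10}$ | $m^8$ |
| $k=6$ | $m^{15}$ | $m^{10}$ |
| any $k\ge4$ | $m^{2k+\lfloor k/2\rfloor}$ | $m^{k+4}$ |

## 3 Preliminaries

### 3.1 Majorana basis and model class

Mode $j$ carries the Majoranas $\gamma_{2j-1},\gamma_{2j}$. For $A\subseteq[2m]$, let $\Gamma_A$ be their ordered product over $A$, with a phase making it Hermitian. Let $\operatorname{supp}A$ be the set of modes involved. Put $Z_j=-i\gamma_{2j-1}\gamma_{2j}$, $Z_S=\prod_{j\in S}Z_j$ and $\mathrm{Ad}_U=U(\cdot)U^\dagger$.

The class $\mathfrak L_k(\bar\alpha)$ consists of sums $\mathcal L=\sum_{|e|\le k}\mathcal L_e$. Each $\mathcal L_e$ is a GKSL generator on the modes $e$, with an even Hamiltonian and jumps of definite parity, and
$$\max_j\sum_{e\ni j}\|\mathcal L_e^\dagger\|_{2\to2}\le\bar\alpha .$$
This class is compact. Adding idle fermionic modes amounts to ordinary tensor amplification [1, proof of Lemma 4.1].

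We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\ell_1}$ for the sum of absolute entries. Also, $\langle T,X\rangle=\operatorname{tr}T^\dagger X$. Every linear map has an expansion $\mathcal K=\sum\chi_{A,B}\Gamma_A(\cdot)\Gamma_B$. Its normalized Choi matrix is unitarily equivalent to $\chi$, so
$$\|\chi\|_1\le\|\mathcal K\|_\diamond\le\|\chi\|_{\ell_1}.\tag{2}$$
For $\mathcal L\in\mathfrak L_k(\bar\alpha)$, a nonzero entry requires $|A|\equiv|B|\pmod 2$ and $|\operatorname{supp}A\cup\operatorname{supp}B|\le k$. Summing [1, Lemma 3.2] over the local terms gives
$$\|\chi\|_{\ell_1}\le\Lambda:=2\cdot4^km\bar\alpha.\tag{3}$$

### 3.2 Statistical tools

We use the following standard results.

1. **Median of means [19].** Let $L\ge1$. From $N$ independent copies of a complex variable $Z$, one can estimate $\mathbb EZ$ to error $C\sqrt{\mathbb E|Z|^2L/N}$ with probability at least $1-e^{-L}$. The second moment need not be known. When $L>cN$, the estimate zero suffices.
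2. **Clifford shadows [13].** Measuring a multiqubit state $\rho$ in a random Clifford basis gives, for every $O$, an unbiased estimator of $\operatorname{tr}O\rho$ with second moment at most $C\|O\|_2^2$.
3. **Matrix Chernoff [20].** The average of $n$ independent positive $d\times d$ matrices, each with mean $I$ and norm at most $B$, dominates $I/2$ except with probability $de^{-n/(8B)}$.
4. **Matrix Bernstein [20].** Let a $D\times D$ matrix have independent centered entries of modulus at most one, with row and column variance sums at most $s$. Its norm exceeds $u$ with probability at most $2De^{-u^2/(2s+2u/3)}$.
5. **Sudakov's inequality [21].** A Euclidean set of Gaussian width at most $w$ has a $\zeta$-net of size at most $e^{Cw^2/\zeta^2}$.
6. **Endpoint differentiation** (see [5]). The $\ell+1$ Chebyshev–Lobatto nodes $t_i\in[0,1]$ have weights with $\sum_i|a_i|=2\ell^2$ and $\sum_ia_ip(t_i)=p'(0)$ whenever $\deg p\le\ell$.

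## 4 Anticommutation bounds with mode weights

Both main theorems use the following estimate. Let $c_j$ be finitely many fermionic annihilation operators with weights $w_j\ge1$. Put
$$\mathsf N_w=\sum_jw_j^2c_j^\dagger c_j,\qquad \Pi_\lambda=\mathbf 1[\mathsf N_w\le\lambda].$$
A *word* $\mathsf u$ of length $\ell$ is an ordered product over $\ell$ distinct modes, with one factor $c_j$ or $c_j^\dagger$ per mode. Its weight $w(\mathsf u)$ is the product of the mode weights. For $X=\sum x_{\mathsf u}\mathsf u$, set $[X]^2=\sum|x_{\mathsf u}|^2/w(\mathsf u)$.

**Lemma 4.1 (Weighted word bound).** Let $X$ be a combination of words of length $\ell$ on modes of weight at most $W$. For $\lambda\ge W^2$,
$$\|X\Pi_\lambda\|^2\le C_\ell\,[X]^2\,\lambda^{\lfloor\ell/2\rfloor}\,W^{\ell\bmod2}.$$

*Proof.* We induct on $\ell$, treating odd lengths through an anticommutator as in [10]. The case $\ell=0$ is immediate. Let $\psi=\Pi_\lambda\psi$ be a unit vector.

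Suppose $\ell$ is even. Split the words according to whether the factor on the heaviest mode creates or annihilates, breaking ties by mode index. A word changes $\mathsf N_w$ by at most $\ell\lambda$, so $\|X\Pi_\lambda\|\le\|X^\dagger\Pi_{(\ell+1)\lambda}\|$. It therefore suffices to treat the annihilating case.

Write $X=\sum_jX_jc_j$, where $X_j$ uses weights at most $w_j$ and $[X]^2=\sum_j[X_j]^2/w_j$. Since $c_j\psi$ lies in the range of $\Pi_\lambda$, induction and Cauchy–Schwarz give
$$\|X\psi\|\le C_\ell\lambda^{(\ell-2)/4}\sum_j[X_j]\sqrt{w_j}\,\|c_j\psi\|\le C_\ell\lambda^{(\ell-2)/4}[X]\langle\psi,\mathsf N_w\psi\rangle^{1/2}\le C_\ell\lambda^{\ell/4}[X].$$

Suppose $\ell$ is odd. Let $X_S$ collect the words whose mode set contains $S$. Odd words on disjoint modes anticommute, so inclusion–exclusion gives
$$\{X,X^\dagger\}=\sum_{S\ne\varnothing}(-1)^{|S|+1}\{X_S,X_S^\dagger\}.$$
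Hence $\|X\psi\|^2\le\sum_{S\neq\varnothing}(\|X_S\psi\|^2+\|X_S^\dagger\psi\|^2)$.

Each of $X_S,X_S^\dagger$ is a sum of $2^{|S|}$ terms $\mathsf uY$. Here $\mathsf u$ is a word on $S$, the words of $Y$ have length $\ell-|S|$, and $[Y]^2\le W^{|S|}[X_S]^2$. Induction and $W\le\sqrt\lambda$ give
$$\|\mathsf uY\psi\|^2\le C_\ell[X_S]^2W^{|S|}\lambda^{(\ell-|S|)/2}\le C_\ell[X_S]^2W\lambda^{(\ell-1)/2}.$$
Finally, $\sum_S[X_S]^2\le2^\ell[X]^2$. ∎

**Corollary 4.2 (Sums of squared correlators).** Let $1\le r\le k$.

(a) Suppose there are at most $m$ modes and all $w_j\le m+1$. For every $\sigma\succeq0$,
$$\sum_{\mathsf u\text{ of length }2r}w(\mathsf u)\,|\operatorname{tr}\sigma\mathsf u|^2\le C\log m\,\operatorname{tr}[\sigma]\operatorname{tr}[\sigma\mathsf N_w^r].$$

(b) Every state on $m$ modes satisfies $\sum_{|A|=2r}\langle\Gamma_A\rangle^2\le Cm^r$.

Part (b) is known [8, 9].

*Proof.* (a) Adjoint words contribute equally, so keep only those whose heaviest factor annihilates. Such a word vanishes on the range of $\Pi_\lambda$ if its largest weight exceeds $\sqrt\lambda$. Any combination $X$ of them thus satisfies $\|X\Pi_\lambda\|^2\le C[X]^2\lambda^r$ for every $\lambda\ge0$.

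The nonzero spectrum of $\mathsf N_w$ lies in $\mathcal O(\log m)$ dyadic intervals. Splitting a vector accordingly gives $X^\dagger X\preceq C\log m\,[X]^2\mathsf N_w^r$. Now apply $|\operatorname{tr}\sigma X|^2\le\operatorname{tr}[\sigma]\operatorname{tr}[\sigma X^\dagger X]$ with $x_{\mathsf u}=w(\mathsf u)\overline{\operatorname{tr}\sigma\mathsf u}$.

(b) Represent $\gamma_a$ faithfully as $c_a+c_a^\dagger$ on $2m$ modes. Unit weights and $\lambda=2m$ give $\|\sum x_A\Gamma_A\|^2\le Cm^r\sum|x_A|^2$. Take $x_A=\langle\Gamma_A\rangle$. ∎

## 5 Lower bounds from coherent jumps

In this section we rescale time so that $\bar\alpha=5$.

### 5.1 The hard family

Put $\xi_j=\gamma_{2j-1}$. For a mode set $F$, let $\xi_F$ be the ordered product over $F$, and let $P_F$ be the corresponding Hermitian monomial. Choose $k$ disjoint groups of $n=\lfloor m/k\rfloor$ modes.

An *index* is a triple $v=(A,B,E)$ of mode sets. The set $A$ takes one mode from each of the first $q$ groups, and $B$ takes one from each of the next $q$. The set $E$ is empty for even $k$ and is one mode of the last group for odd $k$. We call $A\cup E$ the *row* and $B\cup E$ the *column* of $v$. With $h=k-q$, there are $M=n^k$ indices, $D=n^h$ rows and $D$ columns.

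Choose $\zeta=1$ if $P_{A\cup E}$ and $P_{B\cup E}$ anticommute, and $\zeta=i$ otherwise. Then
$$U_v^\pm=2^{-1/2}(P_{A\cup E}\pm\zeta P_{B\cup E})$$
are unitaries of definite parity on $k$ modes. They satisfy
$$\mathrm{Ad}_{U_v^+}+\mathrm{Ad}_{U_v^-}=\mathrm{Ad}_{P_{A\cup E}}+\mathrm{Ad}_{P_{B\cup E}},\tag{4}$$
$$\mathcal V_v:=\mathrm{Ad}_{U_v^+}-\mathrm{Ad}_{U_v^-}=\bar\zeta P_{A\cup E}(\cdot)P_{B\cup E}+\zeta P_{B\cup E}(\cdot)P_{A\cup E}.$$

Set $g=n/(kD)$, and let $s\ge1$ and $\theta>0$ obey
$$4s\theta\le g,\qquad s\ge cm/\log m.\tag{5}$$
A set $x$ of indices is *admissible* if it has at most $2s$ members in each row and column. With $F$ ranging over all rows and columns, define
$$\mathcal L_x=\sum_j(\mathrm{Ad}_{\xi_j}-\mathrm{id})+g\sum_F(\mathrm{Ad}_{P_F}-\mathrm{id})+\theta\sum_{v\in x}\mathcal V_v.$$

For admissible $x$, equation (4) shows that $\mathcal L_x$ generates independent Poisson jumps of three kinds:

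- *flips* $\xi_j$, at rate one;
- *$P$-jumps* $P_F$, at rates $g_F\in[g/2,g]$;
- *$U$-jumps* $U_v^+$ for $v\in x$, at rate $2\theta$.

A given mode meets $U$-jumps at rate at most $4s\theta D/n\le1/k$ and $P$-jumps at rate at most $2/k$. Since $\|\mathrm{Ad}_U-\mathrm{id}\|_{2\to2}\le2$, we have $\mathcal L_x\in\mathfrak L_k(5)$.

**Lemma 5.1 (Long evolutions).** Let $\mathcal R=\prod_j\frac12(\mathrm{id}+\mathrm{Ad}_{\xi_j})$. For admissible $x$, the channel $e^{t\mathcal L_x}$ is a mixture of channels in which $\mathcal R$ has weight at least $1-me^{-t}$.

*Proof.* Replace the flips on mode $j$ by applications of $\frac12(\mathrm{id}+\mathrm{Ad}_{\xi_j})$ at rate two. Initially mark every mode. Such an application unmarks $j$, while a $U$-jump meeting a marked mode marks its whole support.

Conditional on the jump record, every output commutes with $\xi_j$ for each unmarked $j$. Indeed, monomial jumps and jumps disjoint from $j$ preserve this property. A $U$-jump supported on unmarked modes acts trivially on the outputs.

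The expected number of marked modes decays at rate at least $2-k\cdot(1/k)=1$. Thus none remains, except with probability $me^{-t}$. In that case the conditional channel $\Psi$ satisfies $\Psi=\mathcal R\Psi$. The map $\mathcal R$ is the orthogonal projection onto the commutant of the $\xi_j$, and all jumps lie in the algebra they generate. Hence $\mathcal R\Psi=\mathcal R$. ∎

### 5.2 Information in one sample

Fix a system–reference input $\rho$ and a measurement $\{M_y\}$. Sums over outcomes become integrals for continuous measurements. For a linear map $\mathcal K$ and a completely positive map $\Phi$, write
$$\mathsf p_y(\mathcal K)=\operatorname{tr}[M_y(\mathcal K\otimes\mathrm{id})(\rho)],\qquad \mathsf I(\mathcal K\,|\,\Phi)=\sum_y\frac{|\mathsf p_y(\mathcal K)|^2}{\mathsf p_y(\Phi)}.$$
By Cauchy–Schwarz, $\mathsf I$ is jointly convex. Adding a completely positive map to $\Phi$ cannot increase it.

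Fix an admissible $x$ and put
$$\Phi=e^{t\mathcal L_x},\qquad\dot\Phi_v=\int_0^te^{(t-u)\mathcal L_x}\,\mathcal V_v\,e^{u\mathcal L_x}\,du.$$
Let $\varphi(t)=\min\{1,mt\}$ for $k\ge3$, and $\varphi(t)=mt$ for $k=2$.

**Proposition 5.2 (Total Fisher information).** For every input, measurement and $t>0$,
$$\sum_v\mathsf I(\dot\Phi_v\,|\,\Phi)\le C(1+t)^2\log^2m\;\frac{D^2}{m^2}\,\varphi(t).$$

For even $k\ge4$ and bounded $t$, this is $\widetilde{\mathcal O}(m^{-2})$ per coefficient. For qubits, all coefficients of support size exactly $k$ can instead be estimated with logarithmic size dependence [2].

*Proof.* Draw $u$ uniformly from $[0,t]$, independently of the jumps. Let $\Psi_-$ and $\Psi_+$ be the unitary channels formed by the jumps before and after $u$. Then
$$\Phi=\mathbb E\,\Psi_+\Psi_-,\qquad\dot\Phi_v=t\,\mathbb E\,\Psi_+\mathcal V_v\Psi_-.$$

The *window* $I_j$ is the largest interval in $[0,t]$ that contains $u$ and no $U$-jump meeting $j$. Put $\tau=\min\{t,1\}$. A window of length at most $b<\tau$ needs either a nearby jump on each side, or a nearby jump and a nearby endpoint. Therefore
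$$\Pr[|I_j|\le b]\le b^2+2b^2/t\le3b^2/\tau^2.\tag{6}$$
The final bound is trivial for $b\ge\tau$.

Call mode $j$ *good* if $|I_j|\ge1/m$. An index, row or column is good if all its modes are good, and *bad* otherwise. Split $\dot\Phi_v=\dot\Phi_v^{\rm bad}+\dot\Phi_v^{\rm good}$ according to this event. It suffices to bound the two contributions separately.

*Bad indices.* We compare the inserted map $\mathcal V_v$ with an inserted $P$-jump. Let $K$ count the $P$-jumps. It is independent of the windows, and $\mathbb EK\le mt$. Selecting one of these jumps uniformly and using the Mecke formula [22] gives
$$\mathbb E[\mathbf 1_{K\ge1}\Psi_+\Psi_-]=t\,\mathbb E\Big[\frac1{K+1}\sum_Fg_F\,\Psi_+\mathrm{Ad}_{P_F}\Psi_-\Big].\tag{7}$$
The channel $\Phi$ exceeds (7) by a completely positive map.

Put $r_{y,F}=\mathsf p_y(\Psi_+\mathrm{Ad}_{P_F}\Psi_-)$, so that $\sum_yr_{y,F}=1$. Cauchy–Schwarz gives $|\mathsf p_y(\Psi_+\mathcal V_v\Psi_-)|^2\le4r_{y,A\cup E}\,r_{y,B\cup E}$. A bad index has a bad row or column, so
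$$\sum_{v\text{ bad}}|\mathsf p_y(\Psi_+\mathcal V_v\Psi_-)|^2\le4\sum_{F\text{ bad}}r_{y,F}\sum_{F'}r_{y,F'}.$$
Joint convexity with the denominator (7), followed by (6), yields
$$\sum_v\mathsf I(\dot\Phi_v^{\rm bad}|\Phi)\le\frac{8t}{g}\,\mathbb E\big[(K+1)\,\#\{F\text{ bad}\}\big]\le C\frac{D^2}{m}\,t(1+mt)\min\{1,(m\tau)^{-2}\}.$$
This is at most $C(1+t)^2D^2m^{-2}\min\{1,mt\}$.

*Good indices.* This contribution vanishes for $t<1/m$, so assume $t\ge1/m$. Condition on $u$ and on all jumps except the flips of each good mode inside its own window. As channels, these flips commute with every jump between them and time $u$. Moreover, $\mathrm{Ad}_{\xi_j}$ anticommutes with $\mathcal V_v$ for $j\in A\cup B$ and commutes with it otherwise.

Let $S$ be the set of good modes flipped an odd number of times inside their windows. Its law $\mu$ is a product measure with
$$p_j:=\Pr[j\in S]=\tfrac12(1-e^{-2|I_j|}),\qquad w_j:=\frac{1-p_j}{p_j}=\coth|I_j|\le1+\frac1{|I_j|}\le m+1.$$
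The conditional means of $\Psi_+\Psi_-$ and $\Psi_+\mathcal V_v\Psi_-$ are
$$\sum_S\mu(S)\,\Psi'_+\mathrm{Ad}_{\xi_S}\Psi'_-\qquad\text{and}\qquad\sum_S\mu(S)f_v(S)\,\Psi'_+\mathcal V_v\mathrm{Ad}_{\xi_S}\Psi'_-.\tag{8}$$
Here $\Psi'_\pm$ are fixed unitary channels. The function $f_v$ is the conditional mean of the commutation sign. It depends only on $S\cap(A\cup B)$, and $|f_v|\le1$.

Introduce an auxiliary Fock space with basis $|S\rangle\leftrightarrow\xi_S$, indexed by sets of good modes. Left multiplication by $\xi_j$ becomes $c_j+c_j^\dagger$. Regard $\mu$ and $f_v$ as diagonal operators, and define
$$\langle S'|R_y|S\rangle=\mathsf p_y\big(\Psi'_+\circ\xi_S(\cdot)\xi_{S'}^\dagger\circ\Psi'_-\big),\qquad\sigma_y=\sqrt\mu\,R_y\sqrt\mu.$$
Then $\sigma_y\succeq0$, and $\sum_y\sigma_y$ has diagonal $\mu$. For good $v$, applying $\mathsf p_y$ to the two maps in (8) gives $\operatorname{tr}\sigma_y$ and $2\operatorname{Re}(\bar\zeta\operatorname{tr}\sigma_yO_v)$, where
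$$O_v=\mu^{-1/2}P_{A\cup E}\,\mu f_v\,P_{B\cup E}\,\mu^{-1/2}.$$

We have $\mu^{-1/2}(c_j+c_j^\dagger)\mu^{1/2}=w_j^{1/2}c_j^\dagger+w_j^{-1/2}c_j$. Expand both monomials in this way. Each term fixes the intermediate occupations on $A\cup B$, so $f_v$ acts on it as a scalar. Hence
$$O_v=\omega_E\sum_{\mathsf u\text{ on }A\cup B}o_{v,\mathsf u}\,\mathsf u,\qquad|o_{v,\mathsf u}|^2\le w(\mathsf u),$$
where the words have length $2q$, $\omega_\varnothing=I$ and $\omega_{\{j\}}=w_jc_j^\dagger c_j+w_j^{-1}c_jc_j^\dagger$.

For even $k$, apply Corollary 4.2(a) to $\sigma_y$. For odd $k$ and $E=\{j\}$, apply it to the compressions of $\sigma_y$ to the two occupation values of $j$. This inserts at most a factor $w_j^2c_j^\dagger c_j+1$ beside $\mathsf N_w^q$, which we sum over $j$. In both cases,
$$\sum_{v\text{ good}}|\operatorname{tr}\sigma_yO_v|^2\le C\log m\,\operatorname{tr}[\sigma_y]\operatorname{tr}[\sigma_y(\mathsf N_w+m)^h].$$
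Divide by $\operatorname{tr}\sigma_y$, sum over $y$, and use joint convexity. This gives
$$\sum_v\mathsf I(\dot\Phi_v^{\rm good}|\Phi)\le Ct^2\log m\;\mathbb E\Big(m+\sum_{j\in S}w_j^2\Big)^h.\tag{9}$$

*Moments.* Let $W_r=\sum_{j\text{ good}}w_j^r$. Integrating (6) gives $\mathbb EW_1\le Cm/\tau$ and $\mathbb EW_2\le Cm\log m/\tau^2$. Since $p_j\le1/w_j$, independence under $\mu$ gives
$$\mathbb E_\mu\Big(\sum_{j\in S}w_j^2\Big)^h\le\sum_{\mathcal P}\prod_{G\in\mathcal P}W_{2|G|-1},$$
where $\mathcal P$ ranges over the partitions of $[h]$.

If $k=2$, then $h=1$ and (9) is at most $Ct^2m\log m/\tau$, as required.

If $k\ge3$, then $h\ge2$. The one-block partition contributes at most $Cm^{2h-3}W_2$. For the other partitions, note that $W_{2r-1}\le Cm^{2r-2}W_1\le Cm^{2r}$. Use the first bound on two blocks and the second on the rest. The result is at most $Cm^{2h-4}W_1^2\le Cm^{2h-3}W_2$. Since also $m^h\le m^{2h-2}$, expression (9) is at most $C(t/\tau)^2m^{2h-2}\log^2m$. The claim follows from $D\asymp m^h$. ∎

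Write $\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$.

**Lemma 5.3 (Finite perturbations).** For $v\notin x$, let $b_v=1-\mathrm{BC}$ for the outcome laws of one sample under $\mathcal L_x$ and $\mathcal L_{x\cup\{v\}}$. Then
$$\sum_{v\notin x}b_v\le C\theta^2(1+t)^2\log^2m\;\frac{D^2}{m^2}\,\varphi(t).$$

*Proof.* Use (4) to replace rate $g/2$ of each of $P_{A\cup E},P_{B\cup E}$ by jumps $U_v^\pm$, each at rate $g/2$. Adding $v$ changes these rates to $g/2\pm\theta>0$. Let $K_\pm$ count these jumps and put $a=2\theta/g$. The likelihood ratio of the jump record is
$$(1+a)^{K_+}(1-a)^{K_-}=1+a(K_+-K_-)+\mathrm{Rem}.$$
The linear term changes the channel by $\theta\dot\Phi_v$. Poisson moments give $\mathbb E\,\mathrm{Rem}^2=e^z-1-z$, where $z=4\theta^2t/g$.

Now use $1-\mathrm{BC}\le\frac12\sum(P-Q)^2/P$ and apply Cauchy–Schwarz to the remainder. For $z\le1$ this gives
$$b_v\le\theta^2\,\mathsf I(\dot\Phi_v|\Phi)+z^2,$$
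and for $z>1$ the same bound is trivial. By (5) and $M\le D^2$,
$$Mz^2\le D^2\theta^2t^2/s^2\le C\theta^2t^2D^2m^{-2}\log^2m.$$
Since $t^2\le(1+t)^2\varphi(t)$, Proposition 5.2 completes the proof. ∎

### 5.3 Adaptive protocols

**Theorem 5.4 (Dense diamond lower bound).** Fix $k\ge2$, let $m$ be sufficiently large, and assume (1). Consider an adaptive protocol whose samples use arbitrary fresh system–reference inputs, one uninterrupted evolution of any duration, and arbitrary joint measurements. Suppose it always uses at most $N<\infty$ samples and total evolution time at most $T$. If it achieves diamond error $\varepsilon$ with probability at least $2/3$ for every member of $\mathfrak L_k(\bar\alpha)$, then
$$T\ge\frac{cN_\star}{\bar\alpha m\log^6(m/\eta)}.$$
If $k\ge3$, then also
$$N\ge\frac{cN_\star}{\log^6(m/\eta)}.$$

*Proof.* Keep the normalization $\bar\alpha=5$. We may assume $\min\{N,T\}\le N_\star$. Put $t_*=\log(20mN_\star)$. At most $N_\star$ samples last longer than $t_*$. Replace their evolutions by the known channel $\mathcal R$ and regard them as zero-time samples. By Lemma 5.1, the success probability remains above $3/5$ for every admissible $x$.

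We next choose a prior. Put
$$s=\min\Big\{\frac{n^q}{100},\frac{c_0}{\eta^2\log m}\Big\},\qquad\beta=C_0\sqrt{s\log m},\qquad\theta=\frac{8\varepsilon\beta}{sD}.$$
Take $C_0$ large and then $c_0$ small, so that (5) holds. Include each index in $x$ independently with probability $\pi=s/n^q\le1/100$. Note that $\pi M=sD$.

Let $Y_x$ be the $D\times D$ matrix with entry $\mathbf 1_{v\in x}-\pi$ at the row and column of each index $v$, and zeros elsewhere. Let $\Omega$ consist of the sets $x$ with all row and column counts in $[s/2,2s]$ and $\|Y_x\|\le\beta$. The scalar Chernoff and matrix Bernstein bounds give $\Pr(\Omega)\ge2/3$. For $x,x'\in\Omega$, inequality (2) gives
$$\|\mathcal L_x-\mathcal L_{x'}\|_\diamond\ge2\theta\|Y_x-Y_{x'}\|_1\ge\frac{2\theta\|Y_x-Y_{x'}\|_2^2}{2\beta}=\frac\theta\beta\,|x\triangle x'|.$$

Round the protocol's output to a nearest $\mathcal L_{\widehat x}$ with $\widehat x\in\Omega$. If $x\in\Omega$ and the protocol succeeds, then $|x\triangle\widehat x|\le\pi M/4$, so $|x\cap\widehat x|\ge\pi M/4$. Write $\Pr_x$ for probability under $\mathcal L_x$. Then
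$$\sum_{x\in\Omega}\Pr(x)\sum_{v\in x}\Pr\nolimits_x[v\in\widehat x]\ge\frac23\cdot\frac35\cdot\frac{\pi M}4=\frac{\pi M}{10}.$$
Deleting an index preserves admissibility and multiplies the prior probability by $(1-\pi)/\pi$. Hence some admissible $x$ satisfies
$$\sum_{v\notin x}\Pr\nolimits_{x\cup\{v\}}[v\in\widehat x]\ge0.099M,\qquad\sum_v\Pr\nolimits_x[v\in\widehat x]\le2\pi M\le0.02M.\tag{10}$$

Fix this $x$. For $v\notin x$, let $\Sigma_v$ be the sum of the quantities $b_v$ along a transcript. Abort the protocol just before a sample would raise this sum above $\kappa=10^{-3}$. Backward induction over the samples, as in [1, Lemma E.1], shows that the two aborted transcript laws have $\mathrm{BC}\ge1-\kappa$. Their total variation distance is therefore at most $\sqrt{2\kappa}<0.045$.

Apply this to the event that the protocol aborts or outputs a set containing $v$. With Markov's inequality, we obtain
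$$\Pr\nolimits_{x\cup\{v\}}[v\in\widehat x]\le\Pr\nolimits_x[v\in\widehat x]+\kappa^{-1}\mathbb E_x\Sigma_v+0.045.$$
Thus (10) forces $\sum_{v\notin x}\mathbb E_x\Sigma_v\ge cM$. Lemma 5.3 now gives
$$\mathbb E_x\sum_i\varphi(t_i)\ge\frac{cMm^2}{\theta^2D^2t_*^2\log^2m}\ge\frac{c\,m^ks}{\eta^2t_*^2\log^3m}\ge\frac{cN_\star}{\log^6(m/\eta)}.$$
Finally, $\varphi(t)\le mt$ for all $k\ge2$, and $\varphi(t)\le1$ for $k\ge3$. ∎

## 6 Dense recovery without external modes

We divide the coefficients into blocks and estimate linear tests of all blocks from common data. A fit over the model class then returns a valid generator.

### 6.1 Coefficient blocks and linear tests

For an allowed pair $(A,B)$, put $E=\operatorname{supp}A\cap\operatorname{supp}B$. Up to known phases,
$$\Gamma_A=\Gamma_{A_0}\Gamma_\alpha Z_S,\qquad\Gamma_B=Z_{S'}\Gamma_{\alpha'}\Gamma_{B_0}.$$
Here $A_0,B_0$ are the labels on $E$. Outside $E$, the sets $S,S'$ contain the modes contributing both Majoranas, and $\alpha,\alpha'$ contain the single Majoranas.

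A *block* $\mathfrak b$ fixes $E,A_0,B_0$ and the sizes $a=|S|$, $b=|\alpha|$, $a'=|S'|$ and $b'=|\alpha'|$. Set $D_1=m^{a+b}$ and $D_2=m^{a'+b'}$. Since $|E|+a+b+a'+b'\le k$,
$$\sum_{\mathfrak b}D_1D_2\le Cm^k,\qquad\min\{D_1,D_2\}\le m^q.\tag{11}$$

Arrange the coefficients of a block, with phases absorbed, in a matrix $\chi_{\mathfrak b}$. Its rows are all pairs $(S,\alpha)$ of the given sizes, and its columns are all pairs $(S',\alpha')$. Unused positions contain zero. Every used position is *proper*, meaning that it involves $a+b+a'+b'$ distinct modes. For a matrix $\Delta$ of this shape, define
$$\mathcal D_\Delta=\sum\Delta_{(S,\alpha),(S',\alpha')}\,\Gamma_\alpha Z_S(\cdot)Z_{S'}\Gamma_{\alpha'}.$$
The omitted unitaries $\Gamma_{A_0},\Gamma_{B_0}$ do not affect the diamond norm.

**Proposition 6.1 (Tests controlling the diamond norm).** For each block shape there are sets $\mathcal T_L$ of nonzero matrices, $L\in\mathbb N$, with $|\mathcal T_L|\le e^{CL}$ and the following property. Suppose $\Delta$ is supported on proper positions and
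$$|\langle T,\Delta\rangle|\le\nu\sqrt L\,\|T\|_2\qquad\text{for all }L\text{ and }T\in\mathcal T_L.\tag{12}$$
With $\sigma=\nu\sqrt{D_1D_2}$ and $R=\|\Delta\|_{\ell_1}$, one has
$$\|\mathcal D_\Delta\|_\diamond\le C\log^3m\cdot\min\Big\{\sigma\sqrt{m+\min\{D_1,D_2\}},\ \sqrt{R\sigma}+\sigma\sqrt m\Big\}.$$

*Proof.* See Appendix A. ∎

### 6.2 An even experiment for all blocks

Rescale time so that $\Lambda=1$ in (3). Then $\|\mathcal L\|_\diamond\le1$.

**Lemma 6.2 (Common-data block estimator).** For large $m$ and each $\ell\ge1$, there is a randomized even experiment on the system alone, of duration at most one, with the following property. For every block and test matrix $T$, it supplies an estimator $Z_T$ with
$$|\mathbb EZ_T-\langle T,\chi_{\mathfrak b}\rangle|\le\frac{4\ell^2}{(\ell+1)!}\|T\|_2,\qquad\mathbb E|Z_T|^2\le C\ell^4r_E\|T\|_2^2.$$
The numbers $r_E\ge0$ depend on $\mathcal L$ and satisfy $\sum_Er_E\le1$.

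*Proof.* Identify each parity sector with $m-1$ qubits through the first $m-1$ occupations. An even monomial that is proportional to neither the identity nor total parity acts there as a nonidentity Pauli operator. A random stabilizer state gives it nonzero expectation with probability $(2^{m-1}+1)^{-1}$. Odd monomials have zero expectation.

A union bound therefore gives a state $\psi$ in the even sector such that the vectors
$$|A\rangle:=\Gamma_A\psi,\qquad|\operatorname{supp}A|\le k,$$
are orthonormal. Consequently $\langle A|\mathcal L(\psi\psi^\dagger)|B\rangle=\chi_{A,B}$.

Let $Q_E$ project onto the span of those $|A\rangle$ with $E\subseteq\operatorname{supp}A$. These projections are even, and $\sum_EQ_E\preceq2^kI$. One sample proceeds as follows.

1. Choose the node $t_i$ with probability $|a_i|/(2\ell^2)$, and evolve $\psi$ for time $t_i$.
2. Apply the instrument with Kraus operators $2^{-k/2}Q_E$ and $(I-2^{-k}\sum_EQ_E)^{1/2}$.
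3. Measure parity, then measure in a random Clifford basis of the observed sector.

Let $r_E$ be the probability of outcome $E$ in step 2. The test has the form $\langle T,\chi_{\mathfrak b}\rangle=\operatorname{tr}[O\mathcal L(\psi\psi^\dagger)]$, where $O=Q_EOQ_E$ is even and $\|O\|_2\le\|T\|_2$.

On outcome $E$, let $Z_T$ be $2^{k+1}\ell^2\operatorname{sgn}(a_i)$ times the shadow estimate of $O$ in the observed sector. Otherwise set $Z_T=0$. The second-moment bound follows, and
$$\mathbb EZ_T=\sum_ia_i\operatorname{tr}[Oe^{t_i\mathcal L}(\psi\psi^\dagger)].$$
The degree-$\ell$ Taylor remainder of $e^{t_i\mathcal L}$ has diamond norm at most $2/(\ell+1)!$, which gives the bias bound. ∎

### 6.3 Learning guarantee

**Theorem 6.3 (Dense diamond recovery).** Fix $k\ge2$ and $\delta\in(0,1)$, let $m$ be sufficiently large, and assume (1). Given $\bar\alpha$ and access to $\mathcal L\in\mathfrak L_k(\bar\alpha)$, a nonadaptive protocol returns $\widehat{\mathcal L}\in\mathfrak L_k(\bar\alpha)$ with $\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le\varepsilon$, with probability at least $1-\delta$. It uses
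$$N=\widetilde{\mathcal O}_k\Big(N_\star\log\frac m\delta\Big)$$
samples, collective even preparations and measurements, and no external modes. Each evolution is uninterrupted and lasts at most $(2\cdot4^km\bar\alpha)^{-1}$.

*Proof.* With $\Lambda=1$, the target error is $\eta/(2\cdot4^k)$. Choose $\ell=\lceil C\log(m/\eta)\rceil$, so that the bias in Lemma 6.2 is at most $(\eta/m)^{2k}\|T\|_2$. Repeat that experiment $N$ times.

For every block, every $L$ and every $T\in\mathcal T_L$, form a median-of-means estimate $\widehat y_{\mathfrak b,L,T}$ with confidence parameter $C(L+\log(m/\delta))$. For a candidate generator $\mathcal K$, define
$$\nu_{\mathfrak b}(\mathcal K)=\sup_L\ \sup_{T\in\mathcal T_L}\frac{|\langle T,\chi_{\mathfrak b}(\mathcal K)\rangle-\widehat y_{\mathfrak b,L,T}|}{\sqrt L\,\|T\|_2}.$$
This function is finite and continuous. Let $\widehat{\mathcal L}$ minimize $\sum_{\mathfrak b}\nu_{\mathfrak b}(\mathcal K)^2$ over $\mathfrak L_k(\bar\alpha)$.

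Each $E$ belongs to at most $C$ blocks. A union bound over all tests gives, with probability at least $1-\delta$,
$$\sum_{\mathfrak b}\nu_{\mathfrak b}(\widehat{\mathcal L})^2\le\sum_{\mathfrak b}\nu_{\mathfrak b}(\mathcal L)^2\le\frac{C\ell^4\log(m/\delta)}N+Cm^k(\eta/m)^{4k}.$$

The difference $\Delta_{\mathfrak b}=\chi_{\mathfrak b}(\widehat{\mathcal L})-\chi_{\mathfrak b}(\mathcal L)$ satisfies (12) with $\nu=\nu_{\mathfrak b}(\widehat{\mathcal L})+\nu_{\mathfrak b}(\mathcal L)$. Let $\sigma_{\mathfrak b},R_{\mathfrak b}$ be its parameters in Proposition 6.1. Equation (3) gives $\sum_{\mathfrak b}R_{\mathfrak b}\le2$. Cauchy–Schwarz and (11) give
$$\Sigma:=\sum_{\mathfrak b}\sigma_{\mathfrak b}\le C\ell^2\sqrt{\frac{m^k\log(m/\delta)}N}+C\eta^{2k}m^{-k}.$$
Summing Proposition 6.1 over the blocks yields
$$\|\widehat{\mathcal L}-\mathcal L\|_\diamond\le C\log^3m\cdot\min\big\{\Sigma m^{q/2},\ \sqrt\Sigma+\Sigma\sqrt m\big\}.$$

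Take $N=\lceil CN_\star\ell^4\log^{12}m\,\log(m/\delta)\rceil$ with $C$ large. Then
$$\Sigma\le\frac{c}{\log^6m}\max\{\eta m^{-q/2},\eta^2\}$$
with $c$ as small as needed. If the first term attains the maximum, use the first error bound. Otherwise use the second, together with $\eta\sqrt m\le1$. ∎

## 7 Discussion

For $k\ge3$ and $\varepsilon\le\bar\alpha\sqrt m$, the two theorems determine the cost of dense diamond-norm recovery from uninterrupted evolutions of fresh systems, up to logarithms. In this range, parity superselection causes at most a polylogarithmic overhead. Ancillas, adaptivity and long evolutions give at most a polylogarithmic gain.

Several cases remain open. For $k=2$, we determine only the total evolution time. Within the time window of [1], the sample exponent then lies between four and five. We do not treat $\varepsilon>\bar\alpha\sqrt m$, interleaved control, or quantum memory between samples. Our fit uses exponentially large test families, and we do not know whether polynomial-time reconstruction or pair operations can attain the same rate.

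## AI assistance statement

This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

## A Proof of Proposition 6.1

We construct finite lists of tests, independent of $\Delta$. A list with *budget* $L$ has at most $e^{CL}$ members. Let $\mathcal T_L$ contain the nonzero members of all lists with budget at most $L$. Only polynomially many such lists occur below, so $|\mathcal T_L|\le e^{CL}$. We may assume $\nu,R>0$.

### A.1 Gaussian width and chaining

Denote the row unitaries $\Gamma_\alpha Z_S$ by $U_i$ and the column unitaries $\Gamma_{\alpha'}Z_{S'}$ by $U'_j$. Their numbers satisfy $n_1\le CD_1$ and $n_2\le CD_2$. Then
$$\|\mathcal D_\Delta\|_\diamond=\sup_{\psi,\psi'}\Big\|\sum_{i,j}\Delta_{ij}\,(U_i\psi)(U'_j\psi')^\dagger\Big\|_1,\tag{13}$$
where $\psi,\psi'$ are unit system–reference vectors. By duality, this equals $\sup_{T\in\mathsf K}\operatorname{Re}\langle T,\Delta\rangle$ for a set $\mathsf K$ of matrices with entries of modulus at most one.

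We first bound the Gaussian width of $\mathsf K$. Let $G$ have independent real standard Gaussian entries, and put $O_i=\sum_jG_{ij}U'_j$. Equation (13) gives
$$\|\mathcal D_G\|_\diamond\le\sqrt{n_1}\,\Big\|\sum_iO_i^\dagger O_i\Big\|^{1/2}.$$
Wick's formula gives $\|\mathbb E(O_i^\dagger O_i)^p\|\le(2p-1)!!\,n_2^p$. Thus $\mathbb E\,e^{O_i^\dagger O_i/(4n_2)}\preceq\sqrt2\,I$. Iterating the Golden–Thompson inequality as in [23],
$$\mathbb E\operatorname{tr}\exp\Big(\frac1{4n_2}\sum_iO_i^\dagger O_i\Big)\le2^{m+n_1/2}.$$
Jensen's inequality gives $\mathbb E\|\sum_iO_i^\dagger O_i\|\le4n_2(m+n_1)$.

Rows and columns can be exchanged, and real and imaginary parts can be treated separately. Hence the width and the radius of $\mathsf K$ are both at most
$$w=C\sqrt{D_1D_2\,(m+\min\{D_1,D_2\})}.$$

Sudakov's inequality supplies nets $\mathsf K_r$ of mesh $2^{-r}w$ and size at most $e^{C4^r}$, with $\mathsf K_0=\{0\}$. Include the difference set $\mathsf K_r-\mathsf K_{r-1}$ with budget $4^r$. Also include a $\frac12$-net of the Euclidean unit sphere with budget $D_1D_2$. By (12), this last list gives $\|\Delta\|_2\le2\sigma$.

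Telescope any $T\in\mathsf K$ through the nets up to $r=\lceil\log_2w\rceil$. Each increment has norm at most $3\cdot2^{-r}w$, so it contributes at most $3\nu w$. The remainder has norm at most one and contributes at most $2\sigma$. This proves the first bound.

### A.2 Second moments of sign vectors

Occupation parities can be strongly correlated in the inputs of (13). The next lemma describes their large second moments with few bits.

**Lemma A.1 (Multiscale domination).** Let $1\le d\le m^k$ and $J=1+\lceil\log_2d\rceil$. Fix at most $2^m$ sign vectors $u_z$ of a common dimension at most $d$. There are lists $\mathcal X_1,\dots,\mathcal X_J$ of positive semidefinite matrices with $\log|\mathcal X_j|\le Cm2^j\log m$ and the following property.

For every distribution of $z$, with $W=\mathbb E\,u_zu_z^{\mathsf T}$, there are real symmetric matrices $H_j$ summing to $I$ and matrices $X_j\in\mathcal X_j$ such that
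$$H_jWH_j\preceq X_j,\qquad\operatorname{rank}X_j\le2^{j+1},\qquad\|X_j\|\le36\,d\,2^{-j},\qquad\max_i(X_j)_{ii}\le24.$$

*Proof.* Put $\lambda_j=d2^{-j}$. The random matrix
$$(W+\lambda_j)^{-1/2}(u_zu_z^{\mathsf T}+\lambda_j)(W+\lambda_j)^{-1/2}$$
has mean $I$ and norm at most $2^j+1$. By matrix Chernoff, some empirical second moment $W_j$ of $\lceil C2^j\log m\rceil$ vectors satisfies $W\preceq2W_j+\lambda_jI$. Its diagonal entries equal one.

For $1\le j<J$, set $Q_j=\mathbf 1[W_j>\lambda_j]$ and $Y_j=3W_jQ_j$. Set $Q_0=Y_0=0$, $Q_J=I$ and $Y_J=2W_J+\lambda_JI$. For every $j$,
$$Q_jWQ_j\preceq Y_j,\qquad\|(I-Q_j)W(I-Q_j)\|\le3\lambda_j.$$
Moreover, $Y_j$ has rank at most $2^j$ and diagonal entries at most three.

Let $H_j=Q_j-Q_{j-1}$ and $Y=2(Y_j+Y_{j-1})$. The matrix $B=H_jWH_j$ is dominated by both $Y$ and $18\lambda_jI$. With $Q=\mathbf 1[Y>18\lambda_j]$,
$$B\preceq2QBQ+2(I-Q)B(I-Q)\preceq2\min\{Y,18\lambda_j\}=:X_j,$$
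where the minimum is applied to the eigenvalues. This matrix has the stated bounds. It is determined by at most $C2^j\log m$ choices of $z$, which bounds the list size. ∎

### A.3 The one-norm bound

We first separate occupation parities from single Majoranas. Choose $\mathsf Z\subseteq[m]$ uniformly. Keep the submatrix with $S,S'\subseteq\mathsf Z$ and with $\alpha,\alpha'$ supported outside $\mathsf Z$. Every proper position survives with the same probability, which is at least $2^{-k}$. It therefore suffices to bound the submatrix for each fixed $\mathsf Z$. We again call it $\Delta$ and extend its tests by zero.

Fix $\psi,\psi'$ in (13). Let $V$ have columns $\Gamma_\alpha Z_S\psi$, and define $V'$ likewise. We must bound $\|V\Delta V'^\dagger\|_1$.

Decompose $\psi$ according to the eigenvalues $z\in\{\pm1\}^{\mathsf Z}$ of the occupation parities. These commute with every retained $\Gamma_\alpha$, so
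$$V^\dagger V=\mathbb E_z\,[u_zu_z^{\mathsf T}\otimes G_z],\qquad(u_z)_S=\prod_{j\in S}z_j,\qquad(G_z)_{\alpha\beta}=\langle\psi_z|\Gamma_\alpha\Gamma_\beta|\psi_z\rangle.$$
Here $\psi_z$ are the normalized components. Clearly $\|G_z\|\le\operatorname{tr}G_z\le Cm^b$. Grouping pairs by $|\alpha\triangle\beta|=2r$ and applying Corollary 4.2(b) also gives
$$\|G_z\|_2^2\le C\sum_{r=0}^bm^{b-r}m^r\le Cm^b.\tag{14}$$

Apply Lemma A.1 with $d=m^a$. Using inverses on the range, set $V_i=V(H_iX_i^{-1/2}\otimes I)$. Since $H_iWH_i\preceq X_i$, the operator $V(H_i\otimes I)$ vanishes on the kernel of $X_i\otimes I$. Hence
$$V=\sum_iV_i\,(X_i^{1/2}\otimes I).$$

Put $\tilde u_z=X_i^{-1/2}H_iu_z$. Its second moment has norm at most one and rank at most $2^{i+1}$, and $V_i^\dagger V_i=\mathbb E_z[\tilde u_z\tilde u_z^{\mathsf T}\otimes G_z]$. It follows that
$$\|V_i\|^2\le Cm^b,\qquad\|V_i\|_2^2\le Cm^b2^i.$$
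With independent $z,z'$, inequality (14) further gives
$$\|V_i\|_4^4=\mathbb E_{z,z'}\big[(\tilde u_z^{\mathsf T}\tilde u_{z'})^2\operatorname{tr}G_zG_{z'}\big]\le Cm^b2^i.$$
Construct $V'_j$ and $X'_j$ in the same way.

Fix $i,j$, and write $X=X_i\otimes I$ and $X'=X'_j\otimes I$. Define the Hilbert seminorm $|B|_*=\|X^{1/2}BX'^{1/2}\|_2$. Hölder's inequality for Schatten norms gives
$$\|V_iX^{1/2}\Delta X'^{1/2}V_j'^\dagger\|_1^2\le C|\Delta|_*^2\,\min\Big\{\sqrt{m^{b+b'}2^{i+j}},\ m^{b+b'}2^{\min\{i,j\}}\Big\}.\tag{15}$$

We bound $|\Delta|_*$ by Maurey's empirical method (see [21]). Splitting the entries into signed real and imaginary parts gives $\Delta=R'\,\mathbb E\,\Xi$. Here $R'\le2R$, and $\Xi$ is a random matrix unit times a fourth root of unity. The diagonal bounds in Lemma A.1 imply $|\Xi|_*\le24$. For each integer $s\ge1$, some sum $B$ of $s$ such units therefore satisfies
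$$|\Delta-\Delta'|_*\le48R/\sqrt s,\qquad\Delta':=R'B/s.$$

Include the tests $XBX'$ for all choices of $\mathsf Z$, $X_i$, $X'_j$ and $B$. For fixed $i,j,s$, they form a list with budget
$$L=\big\lceil(s+m2^{\max\{i,j\}})\log m\big\rceil.$$
Put $\kappa=\nu\sqrt{m^{a+a'}2^{-i-j}}$. Condition (12) is homogeneous in $T$, so
$$|\langle X\Delta'X',\Delta\rangle|\le\nu\sqrt L\,\|X\Delta'X'\|_2\le36\kappa\sqrt L\,|\Delta'|_*.$$
The left side is the absolute inner product of $\Delta'$ and $\Delta$ for $|\cdot|_*$. It is therefore at least $|\Delta'|_*^2-|\Delta'|_*|\Delta-\Delta'|_*$. This gives
$$|\Delta|_*\le96R/\sqrt s+36\kappa\sqrt L.$$
Choosing $s=\lceil R/\kappa\rceil$ yields
$$|\Delta|_*^2\le C\log m\,\big(R\kappa+\kappa^2m2^{\max\{i,j\}}\big).$$

In (15), multiply the first term by the first entry of the minimum and the second term by the second entry. All powers of two cancel, leaving $C\log m\,(R\sigma+\sigma^2m)$. Taking square roots and summing over the $\mathcal O(\log^2m)$ pairs $(i,j)$ proves the second bound. ∎

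## References

[1] T. Möbus, D. Stilck França, C. Rouzé. Learning local fermionic Lindbladians under parity superselection. arXiv:2610.00448.

[2] T. Möbus, T. Bergamaschi, D. Stilck França, C. Rouzé. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652.

[3] I. Arad, Z. Chen, N. Guo, P. Rebentrost, Z. Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535.

[4] L. Lewis, E. Tang, J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.

[5] Z. Chen, Z. Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610.

[6] R. King, D. Gosset, R. Kothari, R. Babbush. Triply efficient shadow tomography. arXiv:2404.19211.

[7] Y. Koizumi, K. Wada, T. P. Takama, N. Yoshioka. Provably efficient learning of fermionic correlations under particle-number symmetry. arXiv:2606.30601.

[8] W. Linz. $L$-systems and the Lovász number. arXiv:2402.05818.

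[9] E. R. Anschuetz, C.-F. Chen, B. T. Kiani, R. King. Strongly interacting fermions are non-trivial yet non-glassy. arXiv:2408.15699.

[10] M. R. Christiansen. Hilbert–Schmidt estimates for fermionic 2-body operators. *Commun. Math. Phys.* 405, 2024.

[11] F. L. A. Visconti. Hilbert–Schmidt norm estimates for fermionic reduced density matrices. Preprint, 2025.

[12] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. *Nat. Commun.* 15, 2024.

[13] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nat. Phys.* 16, 2020.

[14] S. Omkar, R. Srikanth, S. Banerjee. Characterization of quantum dynamics using quantum error correction. *Phys. Rev. A* 91, 2015.

[15] R. D. Gill, S. Massar. State estimation for large ensembles. *Phys. Rev. A* 61, 2000.

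[16] E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory* 59, 2013.

[17] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? *FOCS*, 2023.

[18] D. L. Donoho, I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Relat. Fields* 99, 1994.

[19] L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[23] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 2002.
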